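# Minimax rates for the mediated probabilities of causation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the probability of causation and its mediated versions can be estimated as functions of $d$ covariates. The exposure, mediator and outcome are binary and satisfy the identifying assumptions of Rubinstein, Cuellar and Malinsky. The joint density is unknown, bounded above and below, and has $s$ derivatives in $L_q$. The estimand is Hölder smooth of order $r\ge s$, or follows a linear working model. For $q\le2$ and small $s$, the minimax rate in $L_1$ loss is

$$n^{-D/\{2+d/r+(D-1)d/(qs)\}},$$

where $D$ is the algebraic degree of the identifying formula. In an observational study, $D$ equals 2, 3, 4 and 5 for the ordinary, total mediated, indirect and direct probabilities of causation. Randomizing the exposure lowers each degree by one. In this regime each of the four estimands is therefore polynomially harder than the one before it. We also give the rate for all other $s>0$ and $1\le q\le\infty$. The bounds match up to constants, except for one logarithmic factor on a boundary that arises only when $2<q<D$.

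**Keywords:** Mediation analysis, probability of causation, minimax lower bounds, non-parametrics, moment matching

## 1 Introduction

Suppose that a worker was exposed to a solvent, suffered liver injury, and later developed cancer. The probability of causation measures how likely it is that the cancer would have been avoided without the exposure. Rubinstein, Cuellar and Malinsky [1] refine this question. Their *total mediated* probability of causation also conditions on the liver injury. It splits into probabilities of *indirect* and *direct* causation, according to whether the injury carried the effect.

All of these quantities are functions of the worker's covariates. The authors of [1] estimate their projections onto a working model, and obtain root-$n$ rates when the nuisance functions are estimated at rate $o_p(n^{-1/4})$ in $L_2$. They leave estimation of the functions themselves to future work, suggesting the DR-learner [3]. The same theory covers all three estimands, so it gives no indication that one might be harder than another.

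We ask how far any method can improve on these results. Our first contribution is a lower bound showing that the answer depends on the estimand. Each identifying formula is a ratio of two homogeneous polynomials of some degree $D$ in the joint density. When the nuisance functions are rough and their smoothness is measured in $L_1$ or $L_2$, this degree enters the exponent of the minimax rate. The bound holds even with uniform covariates. For working models, it holds even if the estimand is known to be constant.

Our second contribution is an estimator that attains the bound, apart from a logarithm in one boundary case. It requires the covariate density to be as smooth as the other nuisance functions, but does not require it to be known.

The nearest earlier result is due to Kennedy, Balakrishnan, Robins and Wasserman [4]. They find the pointwise minimax rate for the conditional average treatment effect (CATE) over Hölder classes, under conditions on the covariate density. Liu and Neykov [5] treat global losses, and Hou and Li [6] study the role of design smoothness. Our rate is the maximum of three terms. Two are those of [4], and to our knowledge the third is new for causal estimands. It never dominates over Hölder classes.

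Two other lines of work anticipate parts of the phenomenon. Goldenshluger and Lepski [7] show that rates for the norm of a density depend on both the power and the integrability index. There the density is not confined to a level set at each point, and that constraint is our main difficulty. Casalaina-Martin, Frongillo, Morgan and Waggoner [8] relate the degree of a property's level sets to the number of identically distributed observations needed to elicit it.

Section 2 reviews the estimands and states the model. Section 3 gives the rates and the lower bound, Section 4 gives the estimator, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

We observe $n$ independent copies of $(X,A,M,Y)$, where $X\in[0,1]^d$ and the exposure $A$, mediator $M$ and outcome $Y$ are binary. Write $Y(a)=Y(a,M(a))$, and let $\mathcal C_x$ be the event $\{Y(1)=1,M(1)=1,X=x\}$. The four estimands are

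$$
\begin{aligned}
\tau(x)&=P\{Y(0)=0\mid Y(1)=1,X=x\},\\
\delta(x)&=P\{Y(0)=0\mid\mathcal C_x\},\\
\psi(x)&=P\{Y(1,M(0))=0,\ Y(0)=0\mid\mathcal C_x\},\\
\zeta(x)&=\delta(x)-\psi(x).
\end{aligned}
$$

These are the ordinary, total mediated, indirect and direct probabilities of causation. We write $\chi$ for any one of them.

Let $Z\in\mathbb R^8$ be the indicator vector of $(A,M,Y)$, and let $f$ be the density of $X$. Put $\theta(x)=\mathbb E(Z\mid X=x)$ and $p(x)=f(x)\theta(x)$. The entries $p_{amy}(x)$ form the joint density of an observation. Fix constants $0<c_0\le1/50$ and $C_0\ge1$.

**Assumption 1 (Identification).** Consistency holds. Given $X$, the exposure, the vector of potential mediators and the vector of potential outcomes are mutually independent. Moreover,

$$M(1)\ge M(0),\qquad Y(1,1)\ge Y(1,0)\ge Y(0,0),\qquad Y(1,1)\ge Y(0,1).$$

**Assumption 2 (Positivity).** $c_0\le p_{amy}(x)\le C_0$ for all $a,m,y,x$.

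Let $\mu_{am}(x)=P(Y=1\mid A=a,M=m,X=x)$ and $\gamma_a(x)=P(M=1\mid A=a,X=x)$. Under Assumptions 1–2, Proposition 1 and Theorem 1 of [1] give

$$
\begin{aligned}
\tau&=1-\frac{P(Y=1\mid A=0,x)}{P(Y=1\mid A=1,x)},\\
\delta&=1-\frac{\mu_{00}(\gamma_1-\gamma_0)+\mu_{01}\gamma_0}{\mu_{11}\gamma_1},\\
\psi&=\Big(1-\frac{\mu_{10}}{\mu_{11}}\Big)\Big(1-\frac{\gamma_0}{\gamma_1}\Big).
\end{aligned}\tag{1}
$$

Any observed law with $\gamma_1\ge\gamma_0$, $\mu_{11}\ge\mu_{10}\ge\mu_{00}$ and $\mu_{11}\ge\mu_{01}$ is compatible with Assumption 1. To see this, take $M(a)=1\{V\le\gamma_a(X)\}$ and $Y(a,m)=1\{V'\le\mu_{am}(X)\}$, where $V,V'$ are independent uniform variables, independent of $(X,A)$.

Fix $s>0$ and $1\le q\le\infty$. Let $\ell=\lfloor s\rfloor+1$, and let $\Delta_u^\ell$ denote the $\ell$-th finite difference with step $u$.

**Assumption 3 (Nuisance smoothness).** $\|\Delta_u^\ell p\|_q\le C_0\|u\|^s$ for every $u\in\mathbb R^d$. The norm is taken over those $x$ for which the difference is defined.

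This is a Nikolskii ball. The case $q=\infty$ is Hölder-type smoothness, and $q=2$ matches the norm in which [1] measures nuisance error. The case $q=s=1$ includes functions of bounded variation.

**Assumption 4 (Estimand smoothness).** One of the following holds.

- *$s\le r<\infty$.* The derivatives of $\chi$ of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $C_0$.
- *$r=\infty$.* We have $\chi(x)=\beta^\top\phi(x)$ for a known, finite, bounded orthonormal system $\phi$ whose span contains the constants. We then set $d/r=0$.

In an *observational study* the model $\mathcal P$ is given by Assumptions 1–4. In a *trial* we also know that $P(A=1\mid X)=1/2$. The minimax risk is

$$\mathcal R_n(\chi)=\inf_{\hat\chi}\ \sup_{P\in\mathcal P}\ \mathbb E_P\int|\hat\chi(x)-\chi(x)|\,dx.$$

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$.

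## 3 Minimax rates

### 3.1 The degree of an estimand

We say that $\chi$ has a *representation of degree $D$* if $\chi=N(p)/Q(p)$, where $N$ and $Q$ are homogeneous polynomials of degree $D$. We require this identity, along with $0\le\chi\le1$ and $Q(p)\ge c_Q>0$, for all laws that satisfy Assumptions 1–2 and the study design. By homogeneity $\chi$ is the same function of $\theta$, which we write as $\chi(\theta)$.

**Proposition 1 (Degrees).** The estimands have representations of the following degrees.

| | $\tau$ | $\delta$ | $\psi$ | $\zeta$ |
|---|---|---|---|---|
| Observational study | 2 | 3 | 4 | 5 |
| Trial | 1 | 2 | 3 | 4 |

### 3.2 Main result

For integers $m\ge1$, define

$$e_m=\frac1m\Big\{2+\frac dr+\frac{(m-1)d}{s\min(m,q)}\Big\},\qquad e=\max_{1\le m\le D}e_m .$$

For $D\ge2$, Appendix B.1 shows that

$$e=\max\Big\{\,2+\frac dr,\quad 1+\frac d{2r}+\frac d{4s},\quad \frac1D\Big(2+\frac dr+\frac{(D-1)d}{qs}\Big)\Big\}.\tag{2}$$

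Call the parameters *exceptional* if $D\ge3$ and $e_2=e_D>e_1$. This requires $2<q<D$, and for given $(d,q,r,D)$ it occurs for at most one $s$.

**Theorem 1 (Minimax rates).** Let $\chi\in\{\tau,\delta,\psi,\zeta\}$, in either design, and let $D$ be its degree from Proposition 1. Under Assumptions 1–4, for all large $n$,

$$c\,n^{-1/e}\le\mathcal R_n(\chi)\le C\,n^{-1/e}.$$

For exceptional parameters the upper bound holds with an additional factor $\log n$.

**Corollary 1.** In the setting of Theorem 1:

1. If $q\le2$ and $qs<d/(2+d/r)$, then $\mathcal R_n(\chi)\asymp n^{-D/\{2+d/r+(D-1)d/(qs)\}}$. This rate becomes strictly slower as $D$ increases.
2. If $D\ge2$, the regression rate $n^{-1/(2+d/r)}$ is attainable if and only if $s\min(q,2)\ge d/(2+d/r)$.
3. If $q\ge16/5$, every estimand with $D\ge2$ has the CATE rate of [4], given by the first two entries of (2).

For example, take a correct working model and $d/(qs)=4$ with $q\le2$. This covers one square-integrable derivative in eight dimensions, and bounded variation in four. The rates are as follows.

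| | $\tau$ | $\delta$ | $\psi$ | $\zeta$ |
|---|---|---|---|---|
| Observational study | $n^{-1/3}$ | $n^{-3/10}$ | $n^{-2/7}$ | $n^{-5/18}$ |
| Trial | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-3/10}$ | $n^{-2/7}$ |

In this regime, estimating the probability of indirect causation from a trial is harder than estimating the probability of causation from observational data.

**Remark 1.** For $q=2$, the usual nuisance rate $n^{-s/(2s+d)}$ meets the condition of [1] only when $s>d/2$. Under a correct linear working model, root-$n$ estimation of each mediated probability is possible exactly when $s\ge d/4$. This threshold is the same in a trial, although $\tau$ is then root-$n$ estimable for every $s>0$.

**Remark 2.** For $r=\infty$, our lower bounds use only laws with constant $\chi$. They therefore apply to the projection of $\chi$ onto any working model that contains the constants in $(0,1)$, whether or not that model is assumed correct.

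### 3.3 A general lower bound

Let $\mathcal A$ be the affine space of vectors $\theta\in\mathbb R^8$ whose entries sum to one. In a trial we also require each arm to have mass $1/2$. Let $\mathcal E$ be the space of directions in $\mathcal A$. Let $\theta_*\in\mathcal A$ be the point with

$$P(A=1)=\tfrac12,\qquad(\gamma_0,\gamma_1)=(\tfrac14,\tfrac12),\qquad(\mu_{00},\mu_{01},\mu_{10},\mu_{11})=(\tfrac18,\tfrac14,\tfrac14,\tfrac12).$$

Its entries are at least $1/32$, and it satisfies the monotonicity inequalities strictly. Put $t_*=\chi(\theta_*)$.

We say that a representation of degree $D$ has a *full level line* if there is a direction $u_*\in\mathcal E$ with two properties. First, $\chi(\theta_*+\lambda u_*)=t_*$ for all small $\lambda$. Second, the functions

$$\lambda\mapsto\partial_u\chi(\theta_*+\lambda u_*),\qquad u\in\mathcal E,\tag{3}$$

span a space of dimension $D$. This is the largest possible dimension, because $\partial_u\chi=\partial_u(N-t_*Q)/Q$ on the level set.

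**Proposition 2 (Level lines).** All eight representations in Proposition 1 have a full level line.

**Theorem 2 (Lower bound).** Let $\chi$ be any estimand with a representation of degree $D$ that has a full level line. Under Assumptions 1–4, $\mathcal R_n(\chi)\ge c\,n^{-1/e}$ for all large $n$. This remains true if $X$ is known to be uniform.

### 3.4 Intuition

Assumption 3 allows $\theta$ to change by a constant amount on patches of width $h$, provided that the patches cover a fraction $\varepsilon\asymp h^{qs}$ of the covariate space. We choose random patches that leave $\chi$ unchanged. We arrange them so that any $D-1$ observations cannot reveal whether $\chi$ has been raised by $\varepsilon$.

The information then comes from groups of $D$ observations within distance about $h$ of each other. Assumption 4 lets $\chi$ rise by $\varepsilon$ on a cube of side $H=\varepsilon^{1/r}$, which holds about $nH^d(nh^d)^{D-1}$ such groups. Setting $\varepsilon^2nH^d(nh^d)^{D-1}=1$ gives the third entry of (2).

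The difficulty is to make the patches smooth while keeping $\theta(x)$ on the prescribed level set at every $x$. The construction in [4] removes all covariate mass from the edges of its bumps, which Assumption 2 forbids. We instead let patches overlap, and cancel the resulting errors with successively rarer patches. The full level line makes this cancellation possible.

## 4 Estimation

We estimate the polynomials $N(p)$ and $Q(p)$ at several resolutions, and then fit their ratio locally. Truncated multiresolution expansions go back to Kerkyacharian and Picard [9] and Robins and colleagues [10]. Using a separate sample for each factor follows Newey and Robins [11]. Homogeneity lets us avoid dividing by the covariate density.

Put $\varepsilon_n=n^{-1/e}$. Partition $[0,1]^d$ into cubes $B$ of side $H\asymp\varepsilon_n^{1/r}$, with $H=1$ if $r=\infty$. Choose a power of two $h_0\asymp n^{-1/d}$, put $h_j=2^{-j}h_0$, and choose $J$ with $h_J^s\le\varepsilon_n$.

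Let $K_j$ be the kernel of the orthogonal projection onto piecewise polynomials on the dyadic cubes of side $h_j$, with degree less than $\ell$ in each coordinate. Split the sample into $D$ folds of size $\lfloor n/D\rfloor$. Let $\hat p^{\,i}_j(x)$ be the average of $K_j(x,X)Z$ over fold $i$. Define $\hat d^{\,i}_0=\hat p^{\,i}_0$ and $\hat d^{\,i}_j=\hat p^{\,i}_j-\hat p^{\,i}_{j-1}$.

For $\mathbf j\in\{0,\dots,J\}^D$ with ordered entries $j_{(1)}\ge\dots\ge j_{(D)}$, put $q_i=\min(i,q)$ and

$$U_{\mathbf j}=\sum_{i\ge2}j_{(i)},\qquad \sigma_{\mathbf j}=\frac{2^{dU_{\mathbf j}/2}}{\sqrt{nH^d}},\qquad b_{\mathbf j}=\prod_{i:\,j_{(i)}\ge1}h_{j_{(i)}}^{\,s(q_i-q_{i-1})}.$$

Here $\sigma_{\mathbf j}$ bounds the noise from estimating a term, and $b_{\mathbf j}$ bounds the bias from omitting it. We keep the terms in $\mathcal J=\{\mathbf j:U_{\mathbf j}=0\text{ or }\sigma_{\mathbf j}\le b_{\mathbf j}\}$. For $F\in\{N,Q\}$, viewed as a symmetric $D$-linear form, set

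$$\hat F(x)=\sum_{\mathbf j\in\mathcal J}F\big(\hat d^{\,1}_{j_1}(x),\dots,\hat d^{\,D}_{j_D}(x)\big).$$

On each cube $B$, let $\phi$ be a basis of the polynomials of degree less than $r$, orthonormal for the uniform law on $B$. If $r=\infty$, use the working basis. Define

$$\hat G_B=\frac1{|B|}\int_B\phi\phi^\top\hat Q,\qquad\hat v_B=\frac1{|B|}\int_B\phi\hat N.$$

If the least eigenvalue of $\hat G_B$ is at least $c_Q/2$, let $\hat\chi$ on $B$ be $\phi^\top\hat G_B^{-1}\hat v_B$, truncated to $[0,1]$. Otherwise let $\hat\chi=0$ on $B$.

**Theorem 3 (Upper bound).** Let $\chi$ be any estimand with a representation of degree $D$. Under Assumptions 1–4, the risk of $\hat\chi$ is at most $Cn^{-1/e}$, with an additional factor $\log n$ for exceptional parameters.

**Remark 3.** For $q=2$, the standard guarantee for a DR-learner is the regression rate plus a squared nuisance error $n^{-2s/(2s+d)}$. Since $e\le\max\{e_1,d/(2s)\}$, Theorem 3 improves on that guarantee whenever its second term dominates.

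## 5 Conclusion

With rough nuisance functions and $q\le2$, conditioning on the mediator and attributing the outcome to a pathway each slow the minimax rate by a power of $n$. The degree of the identifying formula determines that power. Randomization removes exactly one degree.

The results have limits. The estimator uses known smoothness indices, and we do not construct confidence intervals. The upper bound needs the covariate density to share the smoothness of the other nuisance functions. For $r=\infty$ it also needs the working model to be correct. We do not know whether the logarithm in the exceptional case is necessary.

Finally, Assumption 4 restricts only the estimand of interest. Further restrictions can help. For instance, if both $\delta$ and $\psi$ satisfy it, subtraction estimates $\zeta$ at the rate for $\psi$.

## Appendix A: Moment matching on a level set

Lower bounds from priors with matching moments are classical; see [12]. Here we need to match the joint moments of smooth random fields whose values are confined to level sets.

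Assume that $\chi$ has a full level line. The functions (3) then comprise all polynomials of degree less than $D$, divided by $Q(\theta_*+\lambda u_*)$. In particular, $\nabla\chi(\theta_*)$ is nonzero on $\mathcal E$. Hence there is a smooth chart $\Phi(t,v)$ of a neighborhood of $\theta_*$ in $\mathcal A$, defined for small $t$ and all $v\in\mathbb R^{\dim\mathcal E-1}$, with

$$\Phi(0,0)=\theta_*,\qquad\chi(\Phi(t,v))=t_*+t.$$

We take the neighborhood so small that its points satisfy the monotonicity inequalities and have entries at least $1/50$.

For a function $v$ on $\mathbb R^d$, write $\bar v=\Phi(0,v)-\theta_*$. For $w:\mathbb R^d\to\mathcal E$, write

$$\mathbf m(w)=(w,w^{\otimes2},\dots,w^{\otimes(D-1)}),\qquad w^{\otimes k}(x_1,\dots,x_k)=w(x_1)\otimes\dots\otimes w(x_k).$$

The $C^\ell$ norm is the largest supremum norm among derivatives of order at most $\ell$. For the rest of this appendix, $D\ge2$.

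**Lemma 1.** There are real constants $\nu_1,\dots,\nu_D$ with the following property. Let $w:\mathbb R^d\to\mathcal E$ be supported in a ball of radius $\varrho$, with $\|w\|_{C^\ell}\le c$. Then

$$\mathbf m(w)=\sum_{i=1}^D\nu_i\,\mathbf m(\bar v_i)$$

for some $v_i$ supported in the concentric ball of radius $\varrho+1$, with $\|v_i\|_{C^\ell}\le C$.

*Proof.* By (3), we can choose distinct nonzero $\lambda_1,\dots,\lambda_D$ such that the gradients $\nabla\chi(\theta_*+\lambda_iu_*)$ are linearly independent on $\mathcal E$. We choose them so small that the segment containing these points and $\theta_*$ lies in the chart. The implicit function theorem gives a smooth map $V$ near $0\in\mathcal E$, with $V(0)=u_*$, such that

$$\chi\big(\theta_*+u+\lambda_iV(u)\big)=t_*,\qquad i=1,\dots,D.$$

Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to one on the smaller ball and supported in the larger. Put $w_i=w+\lambda_i\eta V(w)$.

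On the smaller ball, $\chi(\theta_*+w_i)=t_*$ by construction. Outside it $w_i=\lambda_i\eta u_*$, so the same holds by the level line property. The values of $\theta_*+w_i$ lie in a fixed compact subset of the chart. Therefore $w_i=\bar v_i$ with $v_i$ as required.

Finally, $\mathbf m(w+\lambda\eta V(w))$ is a polynomial in $\lambda$ of degree less than $D$. Take the $\nu_i$ to be the Lagrange weights that recover its value at zero from its values at the $\lambda_i$. ∎

**Proposition 3 (Moment matching).** Fix an integer $R\ge1$. For every small $\varepsilon>0$ and every compactly supported $W$ with $\|W\|_{C^\ell}\le1$, there are two random fields

$$\theta^\omega(x)=\Phi\Big(\omega\varepsilon W(x),\ \sum_{\alpha\in I_\omega}\xi_\alpha v_\alpha(x)\Big),\qquad\omega=0,1,$$

with the following properties. The constants do not depend on $\varepsilon$ or $W$.

1. The $\xi_\alpha$ are independent Bernoulli variables with means at most $C\varepsilon$.
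2. Each $v_\alpha$ is deterministic, with $\|v_\alpha\|_{C^\ell}\le C$. Its support has diameter at most $C$ and lies within distance $C$ of the support of $W$. Each unit ball meets at most $C$ of these supports.
3. For all $k<D$ and all $x_1,\dots,x_k$,
$$\Big\|\,\mathbb E\bigotimes_{l=1}^k\theta^1(x_l)-\mathbb E\bigotimes_{l=1}^k\theta^0(x_l)\Big\|\le C\varepsilon^R.$$

*Proof.* Say that a function $T:(\mathbb R^d)^k\to\mathcal E^{\otimes k}$ is $O_*(\rho)$ if the following holds for every radius $\varrho$. For each ball $S$ of that radius, the restriction of $T$ to $S^k$ is a sum of at most $C_\varrho$ terms $a\,w_1\otimes\dots\otimes w_k$, with $|a|\le C_\varrho\rho$ and $\|w_l\|_{C^\ell(S)}\le1$. These orders multiply under tensor products.

Let $T_k$ be the $k$-th joint cumulant function of $\theta^1-\theta_*$ minus that of $\theta^0-\theta_*$. We prove by induction on $i$ that there are fields with properties 1–2 and $T_k=O_*(\varepsilon^i)$ for all $k<D$. Constants may depend on $i$.

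For $i=1$, take $I_0=I_1=\emptyset$. Then $T_1=\Phi(\varepsilon W,0)-\theta_*=O_*(\varepsilon)$, and the other $T_k$ vanish. Now assume the claim for $i$.

*Step 1: decomposing the error.* A joint cumulant vanishes when its arguments split into two independent groups. By property 2, $T_k(x_1,\dots,x_k)=0$ unless all the points are within distance $C$ of one another and of the support of $W$.

Take a smooth partition of unity $(\eta_j)_{j\in\mathbb Z^d}$ by translates of a compactly supported function. Take translated cutoffs $\tilde\eta_j$ equal to one on a sufficiently large ball about $j$. Then

$$T_k=\sum_j\eta_j(x_1)\prod_{l=1}^k\tilde\eta_j(x_l)\;T_k,$$

and only indices $j$ within distance $C$ of the support of $W$ contribute. By the induction hypothesis, each summand is a sum of boundedly many tensor products. Their factors are supported near $j$ and bounded in $C^\ell$, and their coefficients are $O(\varepsilon^i)$.

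Since $T_k$ is symmetric, we may symmetrize these products. By polarization, each symmetrized product is a fixed linear combination of powers $w^{\otimes k}$.

Next, fix $D-1$ distinct, small, nonzero numbers $\sigma$. Inverting a Vandermonde matrix expresses $(0,\dots,w^{\otimes k},\dots,0)$ as a fixed linear combination of the vectors $\mathbf m(\sigma w)$. Applying Lemma 1 to each $\sigma w$ gives

$$(T_1,\dots,T_{D-1})=\sum_\alpha a_\alpha\,\mathbf m(\bar v_\alpha),\qquad|a_\alpha|\le C\varepsilon^i,\tag{4}$$

for a new family $(v_\alpha)$ with property 2.

*Step 2: cancelling the error.* Give each new $v_\alpha$ an independent Bernoulli coefficient with mean $|a_\alpha|$. Add its index to $I_0$ if $a_\alpha>0$, and to $I_1$ if $a_\alpha<0$. Properties 1–2 continue to hold.

Fix $\omega$. Let $M_k$ and $M_k'$ be the $k$-th moment functions of $\theta^\omega-\theta_*$ before and after this change. On a ball of fixed radius, only boundedly many Bernoulli variables matter, and every configuration gives a field bounded in $C^\ell$. When all of them are zero, $\theta^\omega-\theta_*$ is $O(\varepsilon)$ in $C^\ell$. Hence $M_k=O_*(\varepsilon)$.

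We compute $M_k'$ on this ball by distinguishing three cases.

- With probability $1-O(\varepsilon^i)$, no new variable equals one. This contributes $M_k+O_*(\varepsilon^{i+1})$.
- With probability $|a_\alpha|\{1+O(\varepsilon)\}$, a given new variable $\xi_\alpha$ equals one and all other variables are zero. Then $\theta^\omega-\theta_*=\bar v_\alpha+O(\varepsilon)$ in $C^\ell$.
- The remaining configurations have total probability $O(\varepsilon^{i+1})$.

Therefore

$$M_k'=M_k+\sum_{\text{new }\alpha\in I_\omega}|a_\alpha|\,\bar v_\alpha^{\otimes k}+O_*(\varepsilon^{i+1}).\tag{5}$$

A cumulant equals the corresponding moment plus a fixed combination of products of two or more lower moments. Each moment is $O_*(\varepsilon)$ and changes by $O_*(\varepsilon^i)$, so each such product changes by $O_*(\varepsilon^{i+1})$. Thus (5) also holds for cumulants. With our choice of signs, the added terms cancel (4), which completes the induction.

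At $i=R$, the cumulants differ uniformly by $O(\varepsilon^R)$. Moments are polynomials in these bounded cumulants, so property 3 follows. ∎

## Appendix B: Proofs

### B.1 Degrees, level lines and exponents

*Proof of Proposition 1.* Use the linear coordinates $y_{am}=p_{am1}$ and $z_{am}=p_{am0}+p_{am1}$. Put $z_a=z_{a0}+z_{a1}$ and $\Gamma=z_{11}z_0-z_{01}z_1$. Substituting $\mu_{am}=y_{am}/z_{am}$ and $\gamma_a=z_{a1}/z_a$ into (1) gives

$$
\begin{aligned}
1-\tau&=\frac{(y_{01}+y_{00})z_1}{(y_{11}+y_{10})z_0},\\
1-\delta&=\frac{y_{00}\Gamma+y_{01}z_{00}z_1}{y_{11}z_{00}z_0},\\
\psi&=\frac{(y_{11}z_{10}-y_{10}z_{11})\Gamma}{y_{11}z_{11}z_{10}z_0}.
\end{aligned}
$$

The difference $\zeta$ has denominator $y_{11}z_{11}z_{10}z_{00}z_0$. In a trial, $z_0=z_1$ and $\Gamma=z_0(z_{11}-z_{01})$, so a factor $z_0$ cancels from each ratio. Assumption 2 bounds the denominators below. ∎

*Proof of Proposition 2.* By homogeneity we may work at $2\theta_*$, where each arm has mass one. The following two lines pass through that point at $\lambda=1/2$. On both,

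$$z_{11}=\lambda,\qquad z_{10}=1-\lambda,\qquad y_{11}=\lambda/2.$$

The other coordinates are:

| | $z_{01}$ | $z_{00}$ | $y_{10}$ | $y_{01}$ | $y_{00}$ |
|---|---|---|---|---|---|
| Line I | $\frac{3\lambda-1}2$ | $\frac{3(1-\lambda)}2$ | $\frac{2-3\lambda}4$ | $\frac{6\lambda-1}{32}$ | $\frac3{32}$ |
| Line II | $\lambda-\frac14$ | $\frac54-\lambda$ | $\frac{1-\lambda}4$ | $\frac{10\lambda-3}{32}$ | $\frac{5-4\lambda}{32}$ |

Both lines keep the arm masses fixed. Substitution shows that $\delta=5/8$ and $\psi=1/4$ on Line I, and that $\zeta=3/8$ on Line II. Differentiating in the $(y,z)$ coordinates gives the following.

For $\delta$ on Line I,

$$\partial_{y_{01}}\delta=-\frac2\lambda,\qquad(\partial_{z_{11}}-\partial_{z_{10}})\delta=-\frac1{8\lambda(1-\lambda)},\qquad\partial_{z_{01}}\delta=\frac{1+3\lambda}{8\lambda}.$$

For $\psi$ on Line I,

$$\partial_{y_{10}}\psi=-\frac1\lambda,\quad\partial_{y_{11}}\psi=\frac{2-3\lambda}{2\lambda^2},\quad(\partial_{z_{01}}-\partial_{z_{00}})\psi=-\frac1{2(1-\lambda)},\quad\partial_{z_{01}}\psi=-\frac34.$$

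For $\zeta$ on Line II,

$$
\begin{gathered}
\partial_{y_{01}}\zeta=-\frac2\lambda,\qquad\partial_{y_{11}}\zeta=\frac{5\lambda-2}{4\lambda^2},\qquad\partial_{y_{10}}\zeta=\frac1{2\lambda(1-\lambda)},\\
\partial_{y_{00}}\zeta=-\frac2{\lambda(5-4\lambda)},\qquad\partial_{z_{01}}\zeta=\frac{6-\lambda}{8\lambda}.
\end{gathered}
$$

Each list is linearly independent, as one sees from the poles and the limits at infinity. In each list, every direction except the last preserves both arm masses. This proves the claim for trials.

In an observational study the last direction is also available. Indeed, homogeneity and constancy along the line show that the derivative in the direction $\theta_*$ vanishes on the line. Any direction in $\mathbb R^8$ can therefore be moved into $\mathcal E$ by subtracting a multiple of $\theta_*$, without changing the derivative.

For $\tau$ in a trial, take $u_*=0$ and note that $\partial_{y_{11}}\tau\ne0$. For $\tau$ in an observational study, multiply the exposed arm by $2\lambda$ and the other arm by $2(1-\lambda)$. Then $\tau$ is constant, while $\partial_{y_{11}}\tau$ and $\partial_{y_{00}}\tau$ are nonzero multiples of $1/\lambda$ and $1/(1-\lambda)$. ∎

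*Proof of (2) and Corollary 1.* For $2\le m\le q$, the quantity $e_m=e_1/m+(m-1)d/(m^2s)$ is strictly decreasing in $m$. For $m\ge q$,

$$e_m=\frac1m\,e_1+\Big(1-\frac1m\Big)\frac d{qs}.$$

This is at most $e_1$ if $d/(qs)\le e_1$, and is strictly increasing in $m$ otherwise. So if $e>e_1$, the only possible maximizers are $2$ and $D$. For $D\ge3$, they can tie only if $2<q<D$.

The second entry of (2) is at most $e_2$, with equality if $q\ge2$. The third is at most $e_D$, with equality if $q\le D$. If $q<2$ then $e_2\le\max(e_1,e_D)$, and if $q>D$ then $e_D\le e_2$. This proves (2).

Given Theorem 1, parts 1 and 2 of the corollary follow from these observations. For part 3, note that $(1-1/D)/q\le1/4$ when $D\le5$ and $q\ge16/5$. The third entry of (2) is then at most the second, and strictly smaller if $D\ge3$. ∎

Theorem 1 follows from Propositions 1–2 and Theorems 2–3, which we now prove.

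### B.2 Lower bound

*Proof of Theorem 2.* Let $e'$ be the entry of (2) under consideration, or $e_1$ if $D=1$. Put $\varepsilon_n=n^{-1/e'}$ and $\varepsilon=c_1\varepsilon_n$, where $c_1$ is a small constant chosen last. The other constants do not depend on $c_1$. Take $f\equiv1$.

*Step 1: reduction to testing.* Partition the cube into blocks $B$ with centers $x_B$ and side $H\asymp\varepsilon_n^{1/r}$. Let $W_0$ be a smooth nonzero function with values in $[0,1]$, supported in $[-1/4,1/4]^d$. If $r=\infty$, instead take $H=1$ and a compactly supported $W_0$ equal to one on $[-1/2,1/2]^d$. Put $W_B(x)=W_0((x-x_B)/H)$.

Draw independent fair bits $\omega_B$. Independently on each block, draw a field $\theta^{\omega_B}$. When $r<\infty$, it will equal $\theta_*$ near the boundary of the block. In each construction below, $\chi=t_*+\omega_Bg_B$ on $B$, where $g_B$ is deterministic and

$$\int_B|g_B|\ge c\varepsilon H^d,\qquad|\partial^kg_B|\le C_k\varepsilon H^{-k}.$$

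When $r=\infty$, $g_B$ is constant on the cube. So Assumption 4 holds for small $c_1$. The fields take values in the chart, so Assumptions 1–2 hold too.

We may restrict attention to estimators with values in $[0,1]$. By the triangle inequality on each block (Assouad's argument),

$$\mathcal R_n(\chi)\ge\frac12\sum_B(1-\mathrm{TV}_B)\int_B|g_B|\;-\;\Pr(\text{Assumption 3 fails}).\tag{6}$$

Here $\mathrm{TV}_B$ is the total variation distance between the two mixture laws of the sample given $\omega_B=0$ and $\omega_B=1$. It suffices to make the corresponding squared Hellinger distance $\mathsf H_B^2$ small, and the last probability $o(\varepsilon_n)$.

To check Assumption 3 we use a standard consequence of $\|\Delta_u^\ell w\|_q\le C\min\{\|w\|_q,\|u\|^\ell\|\partial^\ell w\|_q\}$:

$$\|\partial^kw\|_q\le ah^{-k}\ \text{ for }k=0,\ell\quad\Longrightarrow\quad\|\Delta_u^\ell w\|_q\le Cah^{-s}\|u\|^s.\tag{7}$$

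*Step 2: the first entry.* Take $\theta^\omega=\Phi(\omega\varepsilon W_B,0)$. By (7), Assumption 3 holds with constant $C\varepsilon H^{-s}\le Cc_1$, since $r\ge s$. Also $\mathsf H_B^2\le CnH^d\varepsilon^2\le Cc_1^2$. This proves the bound for $e'=e_1$.

From now on $D\ge2$, and we may assume $e'>e_1$. Take $(m,q')=(2,2)$ for the second entry and $(m,q')=(D,q)$ for the third. Put $h=\varepsilon_n^{1/(q's)}$. Since

$$e'=\frac{e_1}m+\Big(1-\frac1m\Big)\frac d{q's},$$

we have $e_1<e'<d/(q's)$. In particular $q'<\infty$. It follows that

$$nh^d\to0,\qquad h/H\to0,\qquad nH^d(nh^d)^{m-1}\varepsilon_n^2\asymp1.\tag{8}$$

*Step 3: a bound on the Hellinger distance.* The following argument by clusters is in the spirit of [13]. Suppose that the values of each field on sets more than $Ch$ apart are independent. Suppose also that the two mixture probabilities of any response pattern at any $k$ given points differ by at most $C^k\varepsilon$, and by at most $C\varepsilon^R$ when $k<m$. Here $R$ is a fixed integer greater than $e'/2$.

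Condition on the covariates. Responses outside $B$ are independent of those inside, and have the same law under both hypotheses. Inside $B$, join sample points at distance at most $Ch$. Different connected components have independent responses.

A component of size $k$ has $8^k$ response patterns, each of probability at least $c^k$. It therefore contributes at most $C^k\varepsilon^2$ to the squared Hellinger distance, and at most $C\varepsilon^{2R}$ if $k<m$. Counting spanning trees, the expected number of components of size $k$ is at most

$$\binom nk k^{k-2}H^d(Ch^d)^{k-1}\le CnH^d(Cnh^d)^{k-1}.$$

Summing over $k$ and using (8) gives

$$\mathsf H_B^2\le CnH^d\{\varepsilon^{2R}+\varepsilon^2(nh^d)^{m-1}\}\le o(1)+Cc_1^2.\tag{9}$$

*Step 4: the second entry.* Let $\mathcal T\subset\mathcal E$ be the kernel of $\nabla\chi(\theta_*)$. It contains $u_*$. The functions (3) include $\lambda/Q(\theta_*+\lambda u_*)$, so some $u\in\mathcal T$ has $\nabla^2\chi(\theta_*)(u,u_*)\ne0$. By polarization, there is $u_1\in\mathcal T$ with $\nabla^2\chi(\theta_*)(u_1,u_1)\ne0$.

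Choose $u_0\in\mathcal E$ with $\partial_{u_0}\chi(\theta_*)=1$. Define an analytic function $G$ near the origin by

$$\chi\big(\theta_*+au_1+G(t,a)u_0\big)=t_*+t.$$

At the origin, $G=\partial_aG=0$, $\partial_tG=1$ and $\partial_a^2G\ne0$. The equation

$$\int_0^{2\pi}G\big(t(a),a\cos\vartheta\big)\,d\vartheta=0$$

therefore defines an even analytic function $t(a)=\kappa a^2+O(a^4)$, with $\kappa\ne0$.

Let $\eta$ be smooth, compactly supported and equal to one on $[-1/2,1/2]^d$. Put $\vartheta(x)=\sum_{j\in\mathbb Z^d}\vartheta_j\eta(x/h-j)$, with the $\vartheta_j$ independent and uniform on $[0,2\pi]$. At every $x$, one of the coefficients $\eta(x/h-j)$ equals one, so $\vartheta(x)$ is uniform modulo $2\pi$. With $a=\sqrt\varepsilon\,W_B$, set

$$\theta^0=\theta_*,\qquad\theta^1=\theta_*+(a\cos\vartheta)\,u_1+G\big(t(a),a\cos\vartheta\big)u_0.$$

Then $g_B=t(\sqrt\varepsilon\,W_B)$ has the properties in Step 1. Moreover, $\mathbb E\theta^1(x)=\theta_*$ and $\|\theta^1-\theta_*\|_\infty\le C\sqrt\varepsilon$. Expanding products about $\theta_*$ verifies the conditions of Step 3 with $m=2$.

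Derivatives of $\theta^1-\theta_*$ of order $k\le\ell$ are at most $C\sqrt\varepsilon\,h^{-k}$. By (7), Assumption 3 holds with constant $C\sqrt{c_1}$. Now (6) and (9) give the bound.

*Step 5: the third entry.* On each block, apply Proposition 3 to $W(x)=W_B(hx)$, and evaluate the resulting fields at $x/h$. By (8), $\|W\|_{C^\ell}\le1$ for large $n$. If $r<\infty$, all the bumps lie in the interior of the block. Here $g_B=\varepsilon W_B$.

We have $\mathbb E\|\theta^\omega(x)-\theta_*\|\le C\varepsilon$. So probabilities of response patterns at $k$ points differ by at most $Ck\varepsilon$. Properties 1–3 supply the other conditions of Step 3, with $m=D$.

It remains to check Assumption 3. Write

$$\theta=\Phi\Big(\sum_B\omega_B\varepsilon W_B,\,0\Big)+w.$$

The first term was handled in Step 2. The function $w$ is supported on the bumps with $\xi_\alpha=1$, and $|\partial^kw|\le Ch^{-k}$ for $k\le\ell$.

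The number of such bumps is a sum of independent Bernoulli variables, with mean at most $\bar S=C\varepsilon h^{-d}$. Since $nh^d\to0$ and $e'>2$, we have $\bar S\ge c_1\sqrt n$ for large $n$. By Chernoff's inequality, the number exceeds $2\bar S$ with probability at most $\exp(-\bar S/3)=o(\varepsilon_n)$.

Outside this event, the support of $w$ has volume at most $C\varepsilon$. Then (7) gives the constant $C\varepsilon^{1/q}h^{-s}=Cc_1^{1/q}$. Taking $c_1$ small, (6) and (9) complete the proof. ∎

### B.3 Upper bound

We use one standard approximation result [2]. Under Assumption 3, $p$ is within $Ch_j^s$ in $L_q$ of a function in the range of $K_j$. These projections are uniformly bounded on every $L_q$. Hence the means $p_j=\mathbb E\hat p^{\,i}_j$ and $d_j=\mathbb E\hat d^{\,i}_j$ are uniformly bounded, and

$$\|p-p_j\|_q\le Ch_j^s,\qquad\|d_j\|_q\le Ch_j^s\quad(j\ge1).\tag{10}$$

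**Lemma 2.** $\sum_{U_{\mathbf j}>0}\min(\sigma_{\mathbf j},b_{\mathbf j})\le C\varepsilon_n$, with an additional factor $\log n$ for exceptional parameters.

*Proof.* Put $\Lambda=\log_2(1/\varepsilon_n)$ and $L=(e-e_1)\Lambda/d\ge0$. Fix $\mathbf j$ with $U=U_{\mathbf j}>0$, and let $t=U-L$. Then $\sigma_{\mathbf j}\asymp\varepsilon_n2^{dt/2}$.

Let $g_m=j_{(m)}-j_{(m+1)}$, with $j_{(D+1)}=0$. The numbers $\lambda_m=(m-1)g_m/U$, for $m\ge2$, are nonnegative and sum to one. Let $m^*$ be the number of nonzero entries of $\mathbf j$, so that $\lambda_m=0$ for $m>m^*$. Since $\log_2(1/h_j)=e\Lambda/d+j+O(1)$, summation by parts gives

$$
\begin{aligned}
\log_2\frac1{b_{\mathbf j}}&=sq_{m^*}\frac{e\Lambda}d+s\sum_mq_mg_m+O(1)\\
&\ge sg_1+\sum_{m\ge2}\lambda_m\,sq_m\Big(\frac{e\Lambda}d+\frac{L+t}{m-1}\Big)-C.
\end{aligned}
$$

By the definition of $e_m$,

$$sq_m\Big(\frac{e\Lambda}d+\frac L{m-1}\Big)=\Lambda+\frac{sq_m\,m}{d(m-1)}(e-e_m)\Lambda.$$

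Put $v=g_1+\Lambda\sum_{m\ge2}\lambda_m(e-e_m)\ge0$. We obtain $b_{\mathbf j}\le C\varepsilon_n2^{-\kappa t-cv}$, for some $\kappa\in[s/D,2s]$ that depends on $\mathbf j$.

Use this bound when $t\ge0$. When $t<0$, use a geometric mean of the two bounds, with a small fixed weight on $b_{\mathbf j}$. In both cases,

$$\min(\sigma_{\mathbf j},b_{\mathbf j})\le C\varepsilon_n2^{-c(|t|+v)}.$$

It remains to count the indices with $|t|+v\le T$, for $T\ge1$. Up to permutation, $\mathbf j$ is determined by $(g_m)$. We have $g_1\le T$, and $U\le L+T$ takes at most $2T+1$ values.

If $e=e_1$, then $L=0$ and every $g_m$ is at most $T$. Otherwise, each $m\ge2$ with $e_m<e$ has

$$g_m\le\lambda_mU\le CT(L+T)/\Lambda\le CT^2.$$

If the maximizer of $e_m$ is unique, the remaining gap is determined by $U$. In the exceptional case there are two maximizers, which allows at most $L+T+1$ further choices.

The count is therefore bounded by a fixed polynomial in $T$, multiplied by $\log n$ in the exceptional case. Summing over $T$ proves the lemma. ∎

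*Proof of Theorem 3.* Let $F\in\{N,Q\}$.

*Bias.* The folds are independent, so $\mathbb E\hat F=\sum_{\mathcal J}F(d_{j_1},\dots,d_{j_D})$. The sum over all $\mathbf j$ equals $F(p_J)$, which is within $C\varepsilon_n$ of $F(p)$ in $L_1$.

The exponents $q_i-q_{i-1}$ lie in $[0,1]$ and sum to at most $q$. Boundedness, Hölder's inequality and (10) therefore give $\|F(d_{j_1},\dots,d_{j_D})\|_1\le Cb_{\mathbf j}$. Hence

$$\|\mathbb E\hat F-F(p)\|_1\le C\varepsilon_n+C\sum_{\mathbf j\notin\mathcal J}b_{\mathbf j}.\tag{11}$$

*Variance.* For each $i$, let $\hat k_i(x)$ be the fold-$i$ average of $k_i(x,X)Z$, where

$$|k_i(x,x')|\le Ch_{j_i}^{-d}\,1\{\|x-x'\|\le Ch_{j_i}\}.$$

Both $\hat p^{\,i}_{j_i}$ and $\hat d^{\,i}_{j_i}$ have this form. For bounded $w$, we claim that

$$\operatorname{Var}\Big(\frac1{|B|}\int_Bw\,F(\hat k_1,\dots,\hat k_D)\Big)\le C\sigma_{\mathbf j}^2.\tag{12}$$

Split each $\hat k_i$ into its bounded mean and its centered part. Consider the term of the integral in which the centered parts are those indexed by a nonempty set $S$. Its summands over different tuples of observations are uncorrelated. The density is bounded, so the second moment of this term is at most $Cn^{-|S|}\int I^2$, where

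$$I\big((x_i)_{i\in S}\big)=\int_B\prod_{i\in S}|k_i(x,x_i)|\,dx.$$

We have $\int I\le C|B|$. Also $\sup I\le C\prod_{i\in S\setminus\{i^*\}}h_{j_i}^{-d}$, where $i^*$ maximizes $j_i$ over $S$. Since $(nh_j^d)^{-1}\le C2^{dj}$, the second moment is at most $C|B|n^{-1}2^{dU_{\mathbf j}}$. Dividing by $|B|^2$ proves (12).

The terms of $\hat F$ with $U_{\mathbf j}=0$ telescope to

$$\sum_{i=1}^DF(\hat p^{\,1}_0,\dots,\hat p^{\,i}_J,\dots,\hat p^{\,D}_0)-(D-1)F(\hat p^{\,1}_0,\dots,\hat p^{\,D}_0).$$

By (12), their total contribution to the standard deviation is at most $C(nH^d)^{-1/2}\le C\varepsilon_n$.

Let $G_B$ and $v_B$ be defined like $\hat G_B$ and $\hat v_B$, with $Q(p)$ and $N(p)$ in place of their estimates. Combining (11) and (12) gives

$$\sum_B|B|\,\mathbb E\big(\|\hat G_B-G_B\|+\|\hat v_B-v_B\|\big)\le C\varepsilon_n+C\sum_{U_{\mathbf j}>0}\min(\sigma_{\mathbf j},b_{\mathbf j}).\tag{13}$$

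*The ratio.* By Assumption 4, on each $B$ there is a bounded vector $\beta_B$ with $|\chi-\phi^\top\beta_B|\le C\varepsilon_n$. Since $N(p)=\chi Q(p)$, we have $v_B=G_B\beta_B+O(\varepsilon_n)$. The least eigenvalue of $G_B$ is at least $c_Q$.

If $\|\hat G_B-G_B\|\le c_Q/2$, the identity

$$\hat G_B^{-1}\hat v_B-\beta_B=\hat G_B^{-1}\{(\hat v_B-v_B)+(v_B-G_B\beta_B)+(G_B-\hat G_B)\beta_B\}$$

gives

$$\sup_B|\hat\chi-\chi|\le C\big(\varepsilon_n+\|\hat G_B-G_B\|+\|\hat v_B-v_B\|\big).$$

Otherwise the same inequality holds because its left side is at most one. Integrating, and applying (13) and Lemma 2, completes the proof. ∎
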